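# Exact convergence thresholds for a viscosity extragradient implicit rule under variational inequality and fixed-point constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified viscosity subgradient-like extragradient implicit rule solves a general system of variational inequalities (GSVI) under a variational inequality (VIP) constraint and a fixed-point (FPP) constraint. For $\alpha$- and $\beta$-inverse-strongly monotone mappings, its convergence is known when the constants of the system satisfy $\rho_1<2\alpha$ and $\rho_2<2\beta$. For constant Mann weights we determine exactly how far this range extends. The rule converges strongly for all admissible data if and only if an explicit index $K$ of $(\rho_1/\alpha,\rho_2/\beta)$ is at most $2+(1+\omega)\gamma$. Here $\gamma$ is the length of the implicit step, and $\omega$ is computed for each of five classes of constraints. Above the threshold, we construct planar systems with affine mappings and consistent constraints on which the rule converges to a non-solution. On the same systems it converges to a solution once the constraints are removed.

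## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. A mapping $T:C\to C$ is *asymptotically nonexpansive* if each $T^n$ is $(1+\theta_n)$-Lipschitzian, where $0\le\theta_n\to0$. Its fixed-point set is $\operatorname{Fix}(T)$. For a mapping $A$, the set $\operatorname{VI}(C,A)$ consists of all $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for every $y\in C$.

Let $B_1,B_2:C\to H$ be $\alpha$- and $\beta$-inverse-strongly monotone, and let $\rho_1,\rho_2>0$. The GSVI asks for $(u^*,v^*)\in C\times C$ such that
$$
\langle\rho_1B_1v^*+u^*-v^*,y-u^*\rangle\ge0,\qquad
\langle\rho_2B_2u^*+v^*-u^*,y-v^*\rangle\ge0\qquad\forall y\in C .
$$
Ceng, Wang and Yao [5] reduced it to the fixed-point problem for
$$G:=P_C(I-\rho_1B_1)P_C(I-\rho_2B_2).$$
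The solution set depends on $\rho_1$ and $\rho_2$. A restriction on these constants therefore limits which systems can be solved.

Cai, Shehu and Iyiola [4] approximated points of $\operatorname{Fix}(T)\cap\operatorname{Fix}(G)$ by a viscosity implicit rule. Reich et al. [12] treated pseudomonotone VIPs by a projection method with line search. The paper [1] combines these ideas in Algorithm 3.1 below, whose implicit step is
$$w_n=(1-\sigma_n)x_n+\sigma_n[sGw_n+(1-s)T^nx_n].$$
It proves strong convergence to a point of
$$\Omega:=\operatorname{Fix}(T)\cap\operatorname{Fix}(G)\cap\operatorname{VI}(C,A),$$
assuming in particular that $\rho_1<2\alpha$, $\rho_2<2\beta$ and $T^nx_n-T^{n+1}x_n\to0$.

We find the exact range of $(\rho_1,\rho_2)$ for this rule. Put $a=\rho_1/(2\alpha)$, $b=\rho_2/(2\beta)$ and
$$
K=K(a,b):=\begin{cases}\dfrac{1-ab}{2-a-b}=1-\dfrac{(1-a)(1-b)}{2-a-b},&a+b<2,\\[2mm] 1,&a=b=1,\\ \infty,&\text{otherwise.}\end{cases}\tag{1}
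$$
The range in [1] is precisely $K<1$. Let $\sigma_n\equiv\sigma$ and $\gamma=\sigma s/(1-\sigma s)$, and let $\lambda,\mu$ be the line-search parameters. We attach a number $\omega$ to each of five classes of constraints.

**Table 1.** Values of $\omega$. "Arbitrary" means subject only to the standing conditions of Section 3.

| | $A=0$ | $A$ arbitrary |
|---|---|---|
| $T=I$ | (no constraint) | $3-2\lambda\mu$ |
| $T$ a metric projection | $1$ | $\dfrac{3-2\lambda\mu}{4-2\lambda\mu}$ |
| $T$ arbitrary | $0$ | $0$ |

Theorem 3.7 shows that the rule converges for all data in a class if and only if
$$K\le2+(1+\omega)\gamma.\tag{2}$$
With no constraint, it converges whenever $K<\infty$. Thus adding a consistent constraint can destroy convergence, and (2) says exactly when this can happen.

The closest earlier tools are the calculus of conically averaged operators of Bartz, Dao and Phan [2] and Giselsson and Moursi [9], and the theory of resolvents of comonotone operators [2, 3]. They explain the number $2+\gamma$: up to this value, the resolvent of $\gamma(I-G)$ is nonexpansive. Beyond it, the implicit step can increase the distance to a solution, and the cases $\omega>0$ need a different argument. We use a Lyapunov function built from Fukushima's regularized gap function [8]. Adding a gap function to the squared distance is a known device for continuous-time projection dynamics; see, e.g., [15]. The correction terms and the weight chosen here are what yield the exact threshold.

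Section 2 collects the tools. Section 3 proves convergence and states the exact criterion. Section 4 constructs the examples that prove its necessity.

## 2. Preliminaries

A mapping $B$ is *$\alpha$-inverse-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$ for all $x,y$. A mapping $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. We use the following standard facts:

- $z=P_Cx$ if and only if $z\in C$ and $\langle x-z,y-z\rangle\le0$ for all $y\in C$;
- $P_C$ is firmly nonexpansive;
- a Lipschitzian, strongly monotone VIP on a nonempty closed convex set has exactly one solution.

Define $M:C\to H$ by
$$M:=I-(I-\rho_1B_1)P_C(I-\rho_2B_2).$$
Then $G=P_C(I-M)$ and $\operatorname{Fix}(G)=\operatorname{VI}(C,M)$. The first lemma is an instance of the composition rules in [2, 9]. We include a direct proof.

**Lemma 2.1.** *If $K<\infty$, then*
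$$\|Mx-Mx'\|^2\le2K\langle Mx-Mx',x-x'\rangle\qquad\forall x,x'\in C.\tag{3}$$
*In particular, $M$ is monotone and $2K$-Lipschitzian.*

*Proof.* Let $v,v'$ be the images of $x,x'$ under $P_C(I-\rho_2B_2)$. Put
$$e=(x-x')-(v-v'),\qquad g_1=\rho_1(B_1v-B_1v'),\qquad g_2=\rho_2(B_2x-B_2x').$$
Firm nonexpansiveness gives $\langle e-g_2,v-v'\rangle\ge0$. Hence
$$\langle e,v-v'\rangle\ge\frac{\|g_2\|^2}{2b}-\langle g_2,e\rangle\ge-\frac b2\|e\|^2 .$$
Also $\langle g_1,v-v'\rangle\ge\|g_1\|^2/(2a)$ and $Mx-Mx'=e+g_1$. Therefore
$$2\langle Mx-Mx',x-x'\rangle\ge\frac1a\|g_1+ae\|^2+(2-a-b)\|e\|^2 .$$
For $a=b=1$ this is (3). For $a+b<2$, write $Mx-Mx'=(g_1+ae)+(1-a)e$ and apply the Cauchy–Schwarz inequality, noting that $a+(1-a)^2/(2-a-b)=K$. ∎

**Lemma 2.2** (Minty's lemma; see [7]). *Let $A:C\to H$ be continuous and pseudomonotone. A point $x\in C$ lies in $\operatorname{VI}(C,A)$ if and only if $\langle Ay,y-x\rangle\ge0$ for all $y\in C$. In particular, $\operatorname{VI}(C,A)$ is closed and convex.*

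**Lemma 2.3** (see [6, 10]). *Let $T:C\to C$ be asymptotically nonexpansive with a fixed point. Then $\operatorname{Fix}(T)$ is closed and convex. If $C\ni x_k\rightharpoonup x$ and $x_k-Tx_k\to0$, then $Tx=x$.*

The next lemma adapts Maingé's subsequence argument [11] to two consecutive indices.

**Lemma 2.4.** *Let $0<\alpha_n\to0$ with $\sum\alpha_n=\infty$. Let $V_n,D_n\ge0$, let $\{V_n\}$ and $\{\chi_n\}$ be bounded, and suppose that*
$$V_{n+1}\le V_n-D_n+\alpha_n\chi_n$$
*for large $n$. Assume that $\limsup_k\chi_{n_k}<0$ whenever $n_k\to\infty$, $D_{n_k-1}+D_{n_k}\to0$ and $V_{n_k}$ has a positive limit. Then $V_n\to0$.*

*Proof.* Suppose that $L=\limsup V_n>0$. If $\{V_n\}$ is eventually nonincreasing, then $V_n\to L$ and $D_n\to0$. Hence $\limsup\chi_n<0$, which forces $V_n\to-\infty$, a contradiction.

Otherwise, choose $m_k\to\infty$ with $V_{m_k}\to L$. Let $n_k$ be the largest $n<m_k$ with $V_{n+1}>V_n$. Then $n_k\to\infty$ and $V_{n_k+1}\ge V_{m_k}$, so $V_{n_k+1}\to L$. From $0<V_{n_k+1}-V_{n_k}\le\alpha_{n_k}\chi_{n_k}$ we get $\chi_{n_k}>0$ and $V_{n_k}\to L$. Moreover,
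$$D_{n_k-1}+D_{n_k}\le V_{n_k-1}-V_{n_k+1}+o(1)\le o(1).$$
This contradicts the assumption. ∎

## 3. Main Results

The following standing conditions are in force.

- **(C1)** $B_1,B_2:C\to H$ are $\alpha$- and $\beta$-inverse-strongly monotone, $\rho_1,\rho_2>0$, and $\Omega\ne\emptyset$.
- **(C2)** $A:H\to H$ is continuous and pseudomonotone, and is uniformly continuous on $C$. Moreover, $\|Ax\|\le\liminf\|Ax_k\|$ whenever $C\ni x_k\rightharpoonup x$.
- **(C3)** $f:C\to H$ is a $\delta$-contraction, $F:C\to H$ is Lipschitzian and $\eta$-strongly monotone, and $\delta<\rho\eta$.
- **(C4)** $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Also $\sigma_n\in[0,1]$ and $0<\liminf\sigma_n\le\limsup\sigma_n<1$.
- **(C5)** $T:C\to C$ is asymptotically nonexpansive with $\theta_n/\alpha_n\to0$.

We take continuity and pseudomonotonicity in (C2) on all of $H$, because the proof of [1, Lemma 3.4], like ours, evaluates $A$ outside $C$. The conditions on $f,F,\rho$ in [1] imply (C3). "$T$ is a metric projection" means that $T=P_S|_C$ for a nonempty closed convex set $S\subset C$; this includes $T=I$.

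Put $\Phi=\rho F-f$. This mapping is Lipschitzian and strongly monotone with constant $\eta_0=\rho\eta-\delta$. If $K<\infty$, then $\Omega$ is closed and convex by Lemmas 2.1–2.3. Hence there is a unique $x^*\in\Omega$ solving the hierarchical variational inequality
$$\langle\Phi x^*,y-x^*\rangle\ge0\qquad\forall y\in\Omega.\tag{4}$$

**Algorithm 3.1** ([1]). Fix $s,\ell\in(0,1)$, $\mu>0$, $\lambda\in(0,1/\mu)$ and $x_1\in C$. For $n\ge1$ perform the following steps.

*Step 1.* Solve $w_n=(1-\sigma_n)x_n+\sigma_n[sGw_n+(1-s)T^nx_n]$ for $w_n\in C$.

*Step 2.* Put $r_n=w_n-P_C(w_n-\lambda Aw_n)$.

*Step 3.* Let $\tau_n$ be the largest $\tau\in\{1,\ell,\ell^2,\dots\}$ such that
$$\langle Aw_n-A(w_n-\tau r_n),r_n\rangle\le\tfrac\mu2\|r_n\|^2,$$
and put $t_n=w_n-\tau_nr_n$.

*Step 4.* Put $h_n(u)=\langle At_n,u-w_n\rangle+\frac{\tau_n}{2\lambda}\|r_n\|^2$ and $C_n=\{u\in C:h_n(u)\le0\}$. Set
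$$z_n=P_{C_n}w_n,\qquad x_{n+1}=P_C[\alpha_nf(x_n)+(I-\alpha_n\rho F)T^nz_n].$$

We write $z_n=Qw_n$; the mapping $Q$ does not depend on $n$. If $A=0$, then $Q=I$. Put
$$\gamma_n=\frac{\sigma_ns}{1-\sigma_ns},\qquad\nu_n=\frac{\sigma_n(1-s)}{1-\sigma_ns},\qquad d_n=Gw_n-w_n .$$
Step 1 then reads
$$\xi_n=(1-\nu_n)x_n+\nu_nT^nx_n,\qquad w_n=\xi_n+\gamma_nd_n.\tag{5}$$
When $\sigma_n$ is constant, we write $\gamma,\nu$ for $\gamma_n,\nu_n$.

**Lemma 3.2.** *Let $K<\infty$, $\gamma\ge0$ and $\xi\in C$. The equation $w=\xi+\gamma(Gw-w)$ has exactly one solution $w\in C$. It satisfies $\|w-p\|\le(1+2K)\|\xi-p\|$ for all $p\in\operatorname{Fix}(G)$.*

*Proof.* Put $t=\gamma/(1+\gamma)$. The equation says that $w=(1-t)\xi+tu$ with $u=P_C(w-Mw)$. Equivalently, $u\in\operatorname{VI}(C,\Psi)$, where
$$\Psi u=(1-t)(u-\xi)+M\big((1-t)\xi+tu\big).$$
Since $\Psi$ is Lipschitzian and $(1-t)$-strongly monotone, $u$ exists and is unique. From $\langle\Psi u,u-p\rangle\le0\le\langle Mp,u-p\rangle$ we obtain
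$$(1-t)\|u-p\|\le\|\Psi p-Mp\|\le(1-t)(1+2K)\|\xi-p\|.$$
The bound for $w$ follows by convexity. ∎

Part (i) of the next lemma sharpens [1, (21)]. Part (ii) follows the argument of [1, Lemmas 3.4 and 3.5].

**Lemma 3.3.** *The mapping $Q:C\to C$ is well defined and has the following properties.*

(i) $\|Qw-p\|^2\le\|w-p\|^2-(3-2\lambda\mu)\|Qw-w\|^2$ *for $w\in C$ and $p\in\operatorname{VI}(C,A)$.*

(ii) *If $C\ni w_k\rightharpoonup x$ and $Qw_k-w_k\to0$, then $x\in\operatorname{VI}(C,A)$.*

*Proof.* (i) We drop the index $n$. The line search stops because $A$ is continuous. The projection inequality gives $\langle Aw,r\rangle\ge\|r\|^2/\lambda$, and pseudomonotonicity gives $\langle At,t-p\rangle\ge0$. Thus
$$h(w)-h(p)\ge\tau\langle At,r\rangle\ge\tau\Big(\frac1\lambda-\frac\mu2\Big)\|r\|^2=(2-\lambda\mu)h(w).$$
Since $h$ is affine, the point $p'=w-(w-p)/(2-\lambda\mu)\in C$ satisfies $h(p')\le0$. Hence $z=Qw$ exists and $\langle w-z,p'-z\rangle\le0$. This inequality says that
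$$\langle w-z,w-p\rangle\ge(2-\lambda\mu)\|w-z\|^2,$$
which is equivalent to (i).

(ii) A uniformly continuous mapping on a convex set is bounded on bounded subsets. So $Aw_k$, $r_k$ and $At_k$ are bounded, and
$$\frac{\tau_k}{2\lambda}\|r_k\|^2\le h_k(w_k)-h_k(Qw_k)\le\|At_k\|\,\|w_k-Qw_k\|\to0 .$$
Suppose that $\|r_k\|\ge\varepsilon>0$ along a subsequence. Then $\tau_k\to0$ along it, so the trial step $\tau_k/\ell$ was rejected for large $k$. This gives
$$\|Aw_k-A(w_k-\ell^{-1}\tau_kr_k)\|>\mu\varepsilon/2,$$
contrary to uniform continuity. Hence $r_k\to0$, and the projection inequality yields $\liminf\langle Aw_k,y-w_k\rangle\ge0$ for each $y\in C$.

If $Ax=0$, there is nothing to prove. Otherwise $\liminf\|Aw_k\|>0$ by (C2). Fix $y\in C$ and put
$$y_k=y+\max\{0,-\langle Aw_k,y-w_k\rangle\}\frac{Aw_k}{\|Aw_k\|^2}.$$
Then $y_k\to y$ and $\langle Aw_k,y_k-w_k\rangle\ge0$, so $\langle Ay_k,y_k-w_k\rangle\ge0$. In the limit, $\langle Ay,y-x\rangle\ge0$, and Lemma 2.2 applies. ∎

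For the next two lemmas, fix $p\in\operatorname{Fix}(G)$, $\gamma>0$ and $\omega\ge0$ such that
$$K\le\Lambda:=2+(1+\omega)\gamma .$$
Then (3) holds with $\Lambda$ in place of $K$. For $w\in C$ put
$$d=Gw-w,\qquad\widetilde M=Mw-Mp,\qquad N=\widetilde M+\Lambda d,\qquad\Delta=(\Lambda-2)\|d\|^2-2\langle d,w-p\rangle .$$

**Lemma 3.4.** *We have $\Delta\ge0$ and*
$$\|N\|^2\le\Lambda\Delta,\qquad(\Lambda-2)\|d\|^2\le\Delta+2\sqrt{\Delta/\Lambda}\,\|w-p\|.\tag{6}$$
*If $w=\xi+\gamma d$, then*
$$\|w-p\|^2=\|\xi-p\|^2+\omega\gamma^2\|d\|^2-\gamma\Delta.\tag{7}$$

*Proof.* Firm nonexpansiveness of $P_C$ at $w-Mw$ and $p-Mp$ gives $\langle d+\widetilde M,w+d-p\rangle\le0$. Together with (3), this yields
$$2\langle d,w-p\rangle\le-2\|d\|^2-2\langle\widetilde M,d\rangle-\frac{\|\widetilde M\|^2}{\Lambda}=(\Lambda-2)\|d\|^2-\frac{\|N\|^2}\Lambda .$$
This is the first inequality in (6). Monotonicity of $M$ gives $\Lambda\langle d,w-p\rangle\le\langle N,w-p\rangle$, and the second inequality follows. To get (7), expand $\|\xi-p\|^2=\|w-p-\gamma d\|^2$. ∎

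When $\omega>0$, the term $\omega\gamma^2\|d\|^2$ in (7) has to be compensated. For this purpose we define
$$\Gamma(w)=\max_{y\in C}\{2\langle Mw,w-y\rangle-\|w-y\|^2\},$$
$$W(w)=\Gamma(w)-2\langle Mp,w-p\rangle-\frac{\|Mw-Mp\|^2}\Lambda .$$
The maximum is attained at $y=Gw$, so $\Gamma(w)=-2\langle Mw,d\rangle-\|d\|^2$.

**Lemma 3.5.** *For $w\in C$,*
$$-\|w-p\|^2\le W(w)\le4K^2\|w-p\|^2.\tag{8}$$
*If $w'\in C$ and $e=w-w'$, then, with $d$ and $\Delta$ evaluated at $w$,*
$$W(w)-W(w')\le-2(\Lambda-1)\langle d,e\rangle+\|e\|^2+2\sqrt{\Lambda\Delta}\,\|e\|.\tag{9}$$

*Proof.* For the lower bound in (8), take $y=p$ in the maximum and use (3). For the upper bound, $\langle Mp,Gw-p\rangle\ge0$ gives
$$W(w)\le-2\langle\widetilde M,d\rangle-\|d\|^2\le\|\widetilde M\|^2\le4K^2\|w-p\|^2 .$$

Now put $k=Mw-Mw'$. Taking $y=w+d$ in the maximum that defines $\Gamma(w')$, we get
$$\Gamma(w)-\Gamma(w')\le2\langle Mw,e\rangle-2\langle k,d+e\rangle+2\langle d,e\rangle+\|e\|^2 .$$
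Also $\|Mw-Mp\|^2-\|Mw'-Mp\|^2=2\langle\widetilde M,k\rangle-\|k\|^2$. Substituting $\widetilde M=N-\Lambda d$ gives
$$W(w)-W(w')\le-2(\Lambda-1)\langle d,e\rangle+\|e\|^2+2\Big\langle N,e-\frac k\Lambda\Big\rangle+\Big[\frac{\|k\|^2}\Lambda-2\langle k,e\rangle\Big].$$
The last bracket is nonpositive by (3). It equals $\Lambda(\|e-k/\Lambda\|^2-\|e\|^2)$, so $\|e-k/\Lambda\|\le\|e\|$. Now (9) follows from (6). ∎

**Theorem 3.6.** *Assume (C1)–(C5). Algorithm 3.1 is well defined, and $x_n$ converges strongly to the solution $x^*$ of (4), in each of the following cases.*

(a) *$K\le2+\gamma_n$ for all large $n$.*

(b) *$\sigma_n$ is constant, $(T,A)$ belongs to a class of Table 1 with $\omega>0$, and (2) holds.*

(c) *$\sigma_n$ is constant, $T=I$, $A=0$ and $K<\infty$.*

*Proof.* The algorithm is well defined by Lemmas 3.2 and 3.3. Put $p=x^*$, $q_n=T^nz_n$, $\varepsilon_n=\alpha_n+\theta_n/\alpha_n$, and
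$$X_n=1+\|x_n-p\|,\qquad R_n=\|d_n\|+\|z_n-w_n\|+\|x_n-T^nx_n\|.$$
All estimates below are for large $n$. The letters $c,c_0,c_1,\dots$ denote positive constants independent of $n$, and $c$ may change from line to line. By (C4), the numbers $\gamma_n$, $\nu_n$ and $1-\nu_n$ are bounded and bounded away from zero.

We shall construct $V_n,D_n\ge0$ with the following three properties.

- **(P1)** $c_1^{-1}\|x_n-p\|^2\le V_n\le c_1\|x_n-p\|^2$.
- **(P2)** $V_{n+1}\le V_n-D_n+\alpha_n\chi_n$, where $\chi_n=-2\langle\Phi x_n,x_n-p\rangle+c_2X_n(R_n+\varepsilon_nX_n)$.
- **(P3)** $\{R_n\}$ is controlled.

Here a nonnegative sequence $\{Y_n\}$ is called *controlled* if for each $\varepsilon>0$ there is $c_\varepsilon$ such that $Y_n^2\le c_\varepsilon D_n+\varepsilon X_n^2$ for large $n$. The sequences $\sqrt{D_n}$ and $\alpha_nX_n$ are controlled. Sums and positive multiples of controlled sequences are controlled. If $Y_n$ is controlled, then so is $\sqrt{Y_nX_n}$, by Young's inequality.

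**Step 1. We estimate the viscosity step.** By Lemmas 3.2 and 3.3, the points $\xi_n,w_n,z_n,q_n$ lie within $c\|x_n-p\|$ of $p$. Hence $R_n\le cX_n$, and $g_n=f(x_n)-\rho Fq_n$ satisfies $\|g_n\|\le cX_n$. From (5) and $x_{n+1}=P_C(q_n+\alpha_ng_n)$ we get
$$\|w_n-x_n\|+\|q_n-x_n\|\le cR_n,\qquad\|x_{n+1}-q_n\|\le c\alpha_nX_n.\tag{10}$$
In particular, $X_{n+1}\le cX_n$. Expand $\|q_n+\alpha_ng_n-p\|^2$ and use (10) to replace $q_n$ by $x_n$ in the cross term. This gives
$$\|x_{n+1}-p\|^2\le\|q_n-p\|^2-2\alpha_n\langle\Phi x_n,x_n-p\rangle+c\alpha_nX_n(R_n+\alpha_nX_n).\tag{11}$$

**Step 2. We verify (P1)–(P3) in case (a).** Apply Lemma 3.4 at $w_n$ with $\gamma=\gamma_n$ and $\omega=0$, and let $\Delta_n$ be the resulting value of $\Delta$. Put $V_n=\|x_n-p\|^2$ and
$$D_n=\nu_n(1-\nu_n)\|x_n-T^nx_n\|^2+\gamma_n\Delta_n+\|z_n-w_n\|^2 .$$
Property (P1) is trivial. By (5),
$$\|\xi_n-p\|^2\le(1+\theta_n)^2V_n-\nu_n(1-\nu_n)\|x_n-T^nx_n\|^2 .$$
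Together with (7), Lemma 3.3(i) and $\|q_n-p\|\le(1+\theta_n)\|z_n-p\|$, this yields
$$\|q_n-p\|^2\le V_n-D_n+c\theta_nX_n^2 .$$
Now (11) gives (P2). The sequences $\|x_n-T^nx_n\|$, $\|z_n-w_n\|$ and $\sqrt{\Delta_n}$ are controlled. By (6), so is $\|d_n\|$. This proves (P3).

**Step 3. We verify (P1)–(P3) in cases (b) and (c).** Here $T^n=T=P_S$. In case (c), fix any $\omega>0$ for which (2) holds. We claim that
$$\|q_n-p\|^2\le\|w_n-p\|^2-\omega\|q_n-w_n\|^2.\tag{12}$$
In case (c) this is clear, because $q_n=w_n$. In case (b), Lemma 3.3(i) and the projection inequality give
$$\|q_n-p\|^2\le\|w_n-p\|^2-(3-2\lambda\mu)\|z_n-w_n\|^2-\|q_n-z_n\|^2.\tag{13}$$
In the class $T=I$ we have $q_n=z_n$, and in the class $A=0$ we have $z_n=w_n$, so (12) follows. In the remaining class it follows from the Cauchy–Schwarz inequality, since $1/\omega=1/(3-2\lambda\mu)+1$.

Let $\Lambda=2+(1+\omega)\gamma$, and define
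$$m=\frac{\omega\gamma}{\Lambda-1}\in(0,1),\qquad V_n=\|w_n-p\|^2+mW(w_n).$$

*Property (P1).* Since $P_S\xi_n=P_Sx_n$, we have
$$(1-\nu)\|x_n-Tx_n\|=\operatorname{dist}(\xi_n,S).\tag{14}$$
As $p\in S$ and $G$ is Lipschitzian, it follows that
$$\|x_n-p\|\le\frac{\|\xi_n-p\|}{1-\nu}\le c\|w_n-p\|.$$
Step 1 gives the reverse comparison. Hence (P1) follows from (8) and $m<1$.

*Property (P2).* Put $e_n=w_{n+1}-w_n$ and $\pi_n=\xi_{n+1}-q_n$, and let $\Delta_{n+1}$ be the value of $\Delta$ at $w_{n+1}$. The mapping $(1-\nu)I+\nu T$ is nonexpansive and fixes both $p$ and $q_n$. Therefore
$$\|\xi_{n+1}-p\|\le\|x_{n+1}-p\|,\qquad\|\pi_n\|\le c\alpha_nX_n .$$
By (5),
$$q_n-w_n=e_n-\gamma d_{n+1}-\pi_n.\tag{15}$$
Since $\|q_n-w_n\|\le cR_n$, this gives
$$\|q_n-w_n\|^2\ge\|e_n-\gamma d_{n+1}\|^2-c\alpha_nX_n(R_n+\alpha_nX_n).$$
Combine this with (7) at $w_{n+1}$, (11) and (12). For a suitable $c_2$ we obtain
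$$\|w_{n+1}-p\|^2\le\|w_n-p\|^2-\omega\|e_n\|^2+2\omega\gamma\langle d_{n+1},e_n\rangle-\gamma\Delta_{n+1}+\alpha_n\chi_n .$$
Now add $m$ times (9), with $w=w_{n+1}$ and $w'=w_n$. The terms containing $\langle d_{n+1},e_n\rangle$ cancel, and (P2) follows with
$$D_n=(\omega-m)\|e_n\|^2-2m\sqrt\Lambda\,\|e_n\|\sqrt{\Delta_{n+1}}+\gamma\Delta_{n+1}.$$
This is a quadratic form in $(\|e_n\|,\sqrt{\Delta_{n+1}})$ with determinant
$$(\omega-m)\gamma-m^2\Lambda=m(1+\omega\gamma)-m(m+\omega\gamma)=m(1-m)>0 .$$
Hence $D_n\ge c_0(\|e_n\|^2+\Delta_{n+1})$.

*Property (P3).* The last inequality shows that $\|e_n\|$ and $\sqrt{\Delta_{n+1}}$ are controlled. The following sequences are then controlled, in turn:

- $\|d_{n+1}\|$, by (6) and $\|w_{n+1}-p\|\le cX_n$;
- $\|d_n\|$, because $\|d_n\|\le\|d_{n+1}\|+c\|e_n\|$;
- $\|q_n-w_n\|$, by (15);
- $\|z_n-w_n\|$, because (13) gives $\|z_n-w_n\|^2\le2\|q_n-w_n\|\,\|w_n-p\|$;
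- $\|x_n-Tx_n\|$, by (14) and $\operatorname{dist}(\xi_n,S)\le\gamma\|d_n\|+\|w_n-q_n\|$.

This proves (P3).

**Step 4. We show that $\{x_n\}$ is bounded.** By (P3), Young's inequality and $\varepsilon_n\to0$,
$$c_2X_n(R_n+\varepsilon_nX_n)\le\frac{\eta_0}4X_n^2+c_3D_n .$$
Strong monotonicity of $\Phi$ then gives $\chi_n\le-\eta_0\|x_n-p\|^2+c_3D_n+c_4$. Once $c_3\alpha_n\le1$, properties (P1) and (P2) imply
$$V_{n+1}\le(1-\alpha_n\eta_0/c_1)V_n+c_4\alpha_n .$$
Thus $\{V_n\}$, $\{x_n\}$ and $\{\chi_n\}$ are bounded.

**Step 5. We show that $x_n\to p$.** Suppose that $n_k\to\infty$, $D_{n_k-1}+D_{n_k}\to0$ and $V_{n_k}\to L>0$. By (P3), $R_{n_k-1}\to0$ and $R_{n_k}\to0$. By (10), $x_{n_k}-x_{n_k-1}\to0$. As in Schu [14], we estimate
$$\|x_n-Tx_n\|\le\|x_n-T^nx_n\|+(1+\theta_1)\big[(2+\theta_{n-1})\|x_n-x_{n-1}\|+\|T^{n-1}x_{n-1}-x_{n-1}\|\big].$$
The right-hand side tends to zero along $n=n_k$.

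Let $x$ be a weak cluster point of $\{x_{n_k}\}$. By (10), it is also a weak cluster point of $\{w_{n_k}\}$. Lemmas 2.3 and 3.3(ii) give $x\in\operatorname{Fix}(T)\cap\operatorname{VI}(C,A)$. Since $d_{n_k}\to0$, the projection inequality gives
$$\liminf_k\langle Mw_{n_k},y-w_{n_k}\rangle\ge0\qquad\forall y\in C .$$
By monotonicity of $M$ and Lemma 2.2, $x\in\operatorname{Fix}(G)$. Hence $x\in\Omega$.

It follows from (4) that $\liminf_k\langle\Phi p,x_{n_k}-p\rangle\ge0$. Consequently
$$\limsup_k\chi_{n_k}\le-2\eta_0L/c_1<0 .$$
Lemma 2.4 and (P1) complete the proof. ∎

The next theorem shows that none of the thresholds can be raised.

**Theorem 3.7.** *Fix $\alpha,\beta,\rho_1,\rho_2>0$, the parameters $s,\ell,\lambda,\mu$ of Algorithm 3.1, a sequence $\{\alpha_n\}$ as in (C4), and $\sigma_n\equiv\sigma\in(0,1)$. For each of the five classes in Table 1, the following are equivalent.*

(i) *For all data in the class that satisfy (C1)–(C5), and every $x_1\in C$, the algorithm is well defined and converges strongly to a solution of (4).*

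(ii) *$K\le2+(1+\omega)\gamma$.*

*If (ii) fails, the class contains a problem with $H=\mathbb R^2$ and $\Omega=\{0\}$ on which the algorithm is well defined and converges to a point outside $\operatorname{Fix}(G)$. In this problem $B_1,B_2$ are affine, $A$ is linear and monotone, and $T$ is nonexpansive with $T^2=T$. In the class $T=I$, the failure occurs for all $x_1$ in a segment with endpoint $0$. In the other four classes, it occurs for every $x_1\in C$.*

Theorem 3.6 gives (ii)$\Rightarrow$(i). The remaining assertions are proved in Section 4.

**Remark 3.8.** The results compare with earlier work as follows.

(i) Theorem 3.6(a) enlarges the range $K<1$ of [1, Theorem 3.6] to $K\le2+\gamma_n$. It also removes the hypothesis $T^nx_n-T^{n+1}x_n\to0$.

(ii) The examples of Theorem 3.7 satisfy every hypothesis of [1, Theorem 3.6] except the bounds on $\rho_1,\rho_2$.

(iii) When $K>2+\gamma$, formula (17) below shows that the implicit step can move a point away from a solution. In that range, Theorem 3.6(b) cannot be obtained by treating the steps as averaged mappings.

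(iv) Necessity, and the larger ranges for $\omega>0$, are proved only for constant $\sigma_n$.

## 4. Examples

We now prove the rest of Theorem 3.7. Assume that $K>2+(1+\omega)\gamma$.

We may suppose that $a+b<2$. Indeed, if $K=\infty$, then the rectangle $(0,a]\times(0,b]$ contains a point of the line $a'+b'=2$ other than $(1,1)$. By (1), $K(a',b')\to\infty$ as this point is approached from below. We may replace $(a,b)$ by such a pair $(a',b')$, because decreasing $a$ and $b$ only strengthens the conditions on $B_1$ and $B_2$. Thus $K$ is finite, Lemma 3.2 applies, and
$$\omega':=\frac{K-2-\gamma}\gamma>\omega .$$

Identify $\mathbb R^2$ with $\mathbb C$, with its usual real inner product. Complex multiplications are standard extremal operators; see [13]. We combine two of them with projections onto opposite sides of a trapezoid.

**Example 4.1 (the system).** Let $\psi>0$ be small, and put
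$$\varphi=\frac{(1-b)\psi}{2-a-b},\qquad\zeta_1=1-a+ae^{-i\varphi},\qquad\zeta_2=1-b+be^{i(\varphi-\psi)},$$
$$C=\{x:\ |\operatorname{Re}x|\le1,\ \ 0\le\operatorname{Im}x\le1+\tan\varphi\,\operatorname{Re}x\}.$$
Define affine mappings $B_1,B_2$ by
$$x-\rho_1B_1x=\zeta_1(x-i)-2i,\qquad x-\rho_2B_2x=\zeta_2x+i+ie^{i\varphi}.$$
Since $\operatorname{Re}(1-\zeta_1)=|1-\zeta_1|^2/(2a)$, the mapping $B_1$ is $\alpha$-inverse-strongly monotone. In the same way, $B_2$ is $\beta$-inverse-strongly monotone.

For small $\psi$, the mapping $I-\rho_1B_1$ sends $C$ into the lower half-plane. Hence $G(C)\subset[-1,1]$.

The upper side of $C$ passes through $i$, with direction $e^{i\varphi}$ and outer normal $ie^{i\varphi}$. For $x\in C$ near $0$ we therefore have
$$P_C(x-\rho_2B_2x)=i+e^{i\varphi}\operatorname{Re}(e^{-i\varphi}\zeta_2x),\qquad Gx=\operatorname{Re}(\zeta_1e^{i\varphi})\operatorname{Re}(e^{-i\varphi}\zeta_2x).$$
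Put $\hat w=e^{i\psi}$. Then $G(t\hat w)=tg$ for small $t\ge0$, where
$$g=[a+(1-a)\cos\varphi]\,[b+(1-b)\cos(\psi-\varphi)]=1+\frac{K-1}2\psi^2+O(\psi^4).$$
The expansion follows from (1) and $\psi-\varphi=(1-a)\psi/(2-a-b)$.

Now put $\hat x=\hat w-\gamma(g-\hat w)$ and $\varepsilon=\gamma\psi$. Then $\operatorname{Im}\hat x>0$, and for small $t\ge0$,
$$t\hat w=t\hat x+\gamma\big(G(t\hat w)-t\hat w\big).\tag{16}$$
We have $g-\hat w=-i\psi+O(\psi^2)$ and $2\langle g-\hat w,\hat w\rangle=(K-2)\psi^2+O(\psi^4)$. Therefore, as $\psi\to0$,
$$\hat x-\hat w=i\varepsilon+O(\varepsilon^2),\qquad|\hat w|^2-|\hat x|^2=(\omega'+o(1))\varepsilon^2.\tag{17}$$

Thus the implicit step turns $t\hat x$ towards the real axis and lengthens it. The constraint steps will turn it back while losing no more length than was gained. The next lemma shows that the line-search step can make such a turn with a loss arbitrarily close to the bound in Lemma 3.3(i).

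**Lemma 4.2.** *Let $\hat z$ depend on $\psi$, and put $E=\hat z-\hat w$. Suppose that, as $\psi\to0$,*
$$E\to0,\qquad\frac E{|E|}\to i,\qquad\frac{1-|\hat z|^2}{|E|^2}\to\omega_1\in(3-2\lambda\mu,\infty).$$
*Then for every sufficiently small $\psi$ there is a real-linear, strongly monotone mapping $A$ such that $Q(t\hat w)=t\hat z$ for all sufficiently small $t\ge0$.*

*Proof.* Put $L=(1+\omega_1)/2>2-\lambda\mu$. Then $\langle E,\hat w\rangle/|E|^2\to-L$. Fix $\varrho$ with $2-\lambda\mu<\varrho<\min\{L,2\}$. For a real constant $c_*$ to be chosen, put
$$r=-\varrho E+c_*|E|^2\hat w,\qquad y=\hat w-r,\qquad\vartheta=\frac{|r|^2}{2\lambda|E|^2}.$$
Then $\vartheta\to\vartheta_0:=\varrho^2/(2\lambda)$, $y\to1$ and $r/|E|\to-\varrho i$. So $y,r$ form a real basis for small $\psi$, and we may define $A$ by
$$Ay=-\vartheta E,\qquad Ar=r/\lambda+\vartheta E .$$
In particular, $\lambda A\hat w=r$.

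Since $\langle E,r\rangle/|E|^2\to-\varrho$ and $\langle E,y\rangle/|E|^2\to\varrho-L$, we find
$$\frac{\langle Ay,y\rangle}{|E|^2}\to\vartheta_0(L-\varrho)>0,\qquad\frac{\langle Ar,r\rangle}{|E|^2}\to\frac{\varrho^2(2-\varrho)}{2\lambda}>0,$$
$$\frac{\langle Ay,r\rangle+\langle Ar,y\rangle}{|E|^2}\to\vartheta_0(2\varrho-L)+\frac{\varrho(L-\varrho)+c_*}\lambda .$$
Choose $c_*$ so that the last limit is zero. Then the quadratic form $\langle Ax,x\rangle$ is positive definite for small $\psi$, so $A$ is strongly monotone. Since $2-\varrho<\lambda\mu$, we also have $\langle Ar,r\rangle<\frac\mu2|r|^2$ for small $\psi$.

The points $\hat w,y,\hat z$ have positive imaginary parts, so $t\hat w,ty,t\hat z\in C$ for small $t>0$. At $t\hat w$, Step 2 produces $tr$. Step 3 accepts $\tau=1$ and produces the point $ty$. The projection of $t\hat w$ onto the half-plane $\{h\le0\}$ is
$$t\Big(\hat w-\frac{|r|^2}{2\lambda|Ay|^2}Ay\Big)=t(\hat w+E)=t\hat z .$$
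This point lies in $C$, so it equals $Q(t\hat w)$. Finally, $Q0=0$. ∎

**Completion of the proof of Theorem 3.7.** In each class we choose $\hat z$ and $A$, with $\psi$ small, so that $Q(t\hat w)=t\hat z$ for small $t\ge0$. We then fix $t_0>0$ such that this identity and (16) hold on $[0,t_0]$, and
$$S:=\{t\hat x:0\le t\le t_0\}\subset C .$$
Finally, we choose $T$ so that it fixes every point of $S$ and satisfies
$$T(t\hat z)=t'\hat x\quad\text{for some }t'\in[t,t_0],\qquad0\le t\le t_0.\tag{18}$$

*Case 1: $T$ arbitrary (both classes).* Take $A=0$, $\hat z=\hat w$ and
$$Tx=\min\{|x|/|\hat x|,\,t_0\}\,\hat x .$$
This is a nonexpansive retraction onto $S$. By (17) and $\omega'>0$, we have $|\hat w|>|\hat x|$, which gives (18).

*Case 2: $T$ a metric projection and $A=0$.* Take $\hat z=\hat w$ and $T=P_S$. Since $\omega'>1$, (17) gives
$$2\langle\hat z-\hat x,\hat x\rangle=|\hat z|^2-|\hat x|^2-|\hat z-\hat x|^2>0.\tag{19}$$
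Thus $\langle\hat z,\hat x\rangle>|\hat x|^2$, and (18) follows.

*Case 3: $T$ a metric projection and $A$ arbitrary.* Put $k=1/(4-2\lambda\mu)$. Then
$$(3-2\lambda\mu)k^2+(1-k)^2=\omega<\omega'.$$
Choose $\omega_1>3-2\lambda\mu$ with $\omega_1k^2+(1-k)^2<\omega'$, and set
$$\hat z=(1-\omega_1k^2\varepsilon^2)^{1/2}e^{ik\varepsilon}\hat w .$$
We have $\hat z-\hat w=ik\varepsilon+O(\varepsilon^2)$, so Lemma 4.2 supplies $A$. By (17),
$$|\hat z|^2-|\hat x|^2-|\hat z-\hat x|^2=\big(\omega'-\omega_1k^2-(1-k)^2+o(1)\big)\varepsilon^2 .$$
Hence (19) holds again, and $T=P_S$ satisfies (18).

*Case 4: $T=I$ and $A$ arbitrary.* Take $\hat z=\hat x$. By (17), Lemma 4.2 applies with $\omega_1=\omega'>3-2\lambda\mu$. Property (18) holds with $t'=t$.

In all cases $\Omega=\{0\}$. Indeed, $0\in\Omega$. In Cases 1–3, the set $\operatorname{Fix}(T)=S$ meets $G(C)\subset[-1,1]$ only at $0$. In Case 4, strong monotonicity gives $\operatorname{VI}(C,A)=\{0\}$.

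Take $F=I$, $\rho=1$ and $f\equiv t_0\hat x$. Conditions (C1)–(C5) hold, and $T^n=T$ for all $n$. Suppose that $x_n=t\hat x\in S$. Then $\xi_n=x_n$, so $w_n=t\hat w$ by (16) and the uniqueness in Lemma 3.2. Hence $z_n=t\hat z$, and (18) gives
$$x_{n+1}=[\alpha_nt_0+(1-\alpha_n)t']\hat x\in S,\qquad|x_{n+1}-t_0\hat x|\le(1-\alpha_n)|x_n-t_0\hat x| .$$
Since $\sum\alpha_n=\infty$, every orbit that enters $S$ converges to $t_0\hat x$. This point is not real, so it does not belong to $\operatorname{Fix}(G)$.

In Case 4 this applies to every $x_1\in S$. In Cases 1–3 we have $T(C)=S$, so $x_2\in S$ for every $x_1\in C$. ∎

If we keep $C,B_1,B_2,f,F$ and all parameters but set $T=I$ and $A=0$, Theorem 3.6(c) gives convergence to a point of $\operatorname{Fix}(G)$. The failure is therefore caused by the constraints, even though they are consistent with the system.

**Example 4.3.** Let $\sigma=\frac23$, $s=\frac12$, $\lambda\mu=\frac12$ and $\rho_2=\beta$. Then $\gamma=\frac12$, and $K=(2-a)/(3-2a)$ for $a<\frac32$. The theorem of [1] covers $\rho_1<2\alpha$. Without constraints, the rule converges for all $\rho_1<3\alpha$. With constraints, the exact ranges are as follows.

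| Constraints | Exact range |
|---|---|
| $T$ arbitrary, with or without $A$ | $\rho_1\le\frac{11}4\alpha$ |
| $T$ a metric projection, $A$ arbitrary | $\rho_1\le\frac{39}{14}\alpha$ |
| $T$ a metric projection, $A=0$ | $\rho_1\le\frac{14}5\alpha$ |
| $T=I$, $A$ arbitrary | $\rho_1\le\frac{17}6\alpha$ |
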